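\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\supp}{\mathrm{supp}}

\title{A square-root barrier for constrained adaptive sensing}
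\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating an $s$-sparse vector $\x\in\real^n$ from $m$ linear measurements in Gaussian noise of variance $\sigma^2$, each chosen adaptively from the rows of an RIP ensemble. This is an $n\times n$ matrix with unit-norm rows whose random submatrices with at least $m$ rows have the restricted isometry property. Davenport, Massimino, Needell and Woolf gave a lower bound of order $ns^2\sigma^2/m^2$ on the minimax mean squared error. We determine how far it can be improved. For fixed $\delta>0$, large $n$, $s\ge2$ and $Cs\log^2 n\le m\le n^{1-\delta}$, the minimax error of the best RIP ensemble is of order
\[
\left[1+\frac{s^2}{m}\log\left(1+\frac{m\log n}{s^2}\right)\right]\frac{n}{m}\,s\sigma^2 .
\]
Within this range, no RIP ensemble lets an adaptive scheme beat the nonadaptive rate by more than a constant when $m\lesssim s^2/\log n$, and the logarithm in that rate can be removed exactly when $m\gtrsim s^2\log\log n$. Under similar restrictions we obtain a tight tradeoff between the size of a measurement ensemble, its peak power, and the error. We also show that the earlier bound has the right order for signals whose nonzero entries are all sufficiently large.
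\end{abstract}

\section{Introduction}

A sensor that sees each measurement before taking the next can direct its energy toward the nonzero entries of a sparse signal. How well it can aim depends on the measurement vectors that its hardware provides. Compressive sensing hardware is built to spread energy evenly, so there is a tension between being a good nonadaptive sensor and being a good adaptive one. This paper quantifies that tension.

We observe
\begin{equation}\label{eq:model}
y_t=\langle \va_t,\x\rangle+z_t,\qquad t=1,\dots,m,
\end{equation}
where $\x\in\real^n$ and the $z_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. Each $\va_t$ is selected from a set $\cM$ as a possibly randomized function of the past. For a class of signals $\mathcal X$, write
\[
\risk(\cM,\mathcal X)=\inf\ \sup_{\x\in\mathcal X}\E\|\widehat\x-\x\|_2^2
\]
for the minimax mean squared error (MSE), where the infimum is over selection rules and estimators. We identify a matrix with its set of rows. Let $\Sigma_s$ be the set of vectors with at most $s$ nonzeros, and let $\Sigma_{s,R}=\{\x\in\Sigma_s:\|\x\|_2\ge R\}$. Logarithms are natural. The letter $C$ denotes absolute constants that may change between lines, and $C_0$ is one sufficiently large absolute constant.

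\subsection{Nonadaptive sensing}

When $m$ is at least a large multiple of $s\log n$, a fixed matrix with unit-norm rows and the restricted isometry property (RIP) yields squared error of order
\begin{equation}\label{eq:nonadaptive}
\frac nm\,s\sigma^2\log n ,
\end{equation}
for example by the Dantzig selector~\cite{CT}. Cand\`es and Davenport~\cite{CD} proved a lower bound of the same form, with $\log(n/s)$ in place of $\log n$, for every fixed matrix with unit-norm rows. Thus \eqref{eq:nonadaptive} is the rate to beat when $s\le n^{1-\delta}$.

\subsection{Adaptive sensing}

In the worst case, adaptivity can save at most the logarithm. Arias-Castro, Cand\`es and Davenport~\cite[Theorem 2]{ACD} proved that if $\cM$ is the Euclidean unit ball and $1\le s<n/2$, then for every $m$,
\begin{equation}\label{eq:ACD}
\risk(\cM,\Sigma_s)\ge\frac1{33}\,\frac nm\,s\sigma^2 .
\end{equation}
Related bounds appear in~\cite{Castro}. In the other direction, bisection methods~\cite{IT,DA} culminate in the procedure of Malloy and Nowak~\cite{MN}, which recovers the support of a nonnegative signal at amplitudes of order $\sigma\sqrt{(n/m)\log (2s)}$ with total sensing energy $m$. These methods use sharply localized measurement vectors.

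\subsection{Constrained sensing}

Davenport, Massimino, Needell and Woolf~\cite{DMNW} asked what remains of these gains when $\cM$ is a prescribed finite set. They modeled compressive sensing hardware as follows.

\begin{definition}[\cite{DMNW}]\label{def:rip}
Given $s$ and $m\le n$, an \emph{RIP ensemble} is an $n\times n$ matrix $\A$ with unit-norm rows and the following property. For each $m'$ between $m$ and $n$, the submatrix $\widetilde\A$ formed by a uniformly random set of $m'$ rows obeys
\begin{equation}\label{eq:rip}
\frac{m'}{2n}\|\vu\|_2^2\le\|\widetilde\A\vu\|_2^2\le\frac{3m'}{2n}\|\vu\|_2^2\qquad\text{for all }\vu\in\Sigma_s,
\end{equation}
except with probability less than $1/(2n)$.
\end{definition}

Their Theorem 2 states that every RIP ensemble\footnote{In \cite{DMNW} the failure probability is written as $e^{-cn}$, subject to $e^{-cn}<1/(2n)$. We let $c$ depend on $n$, as one must. If $s\ge2$ and $m\le n/100$, some $m$ rows have their first two coordinates within angle $\pi/200$ of a common line. These rows violate \eqref{eq:rip}, so the failure probability is at least $n^{-m}$.} satisfies, for every $R\ge0$,
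\begin{equation}\label{eq:DMNW}
\risk(\A,\Sigma_{s,R})\ge\frac{s}{3m}\cdot\frac nm\,s\sigma^2 .
\end{equation}
For the Fourier ensemble they obtain $(n/m)s\sigma^2$, and they suggest that the additional factor $s/m$ is the price of assuming only the RIP. Hassanieh, Indyk, Katabi and Price~\cite{HIKP} proved that stable recovery takes $\Omega(s\log(n/s)/\log\log n)$ adaptive Fourier samples, but this does not cover general RIP ensembles. To our knowledge, the best bound for that class comes from applying \eqref{eq:ACD}, which leaves open whether the logarithm can be saved.

Our main result answers this question. The answer depends on the factor
\begin{equation}\label{eq:L}
L=1+\frac{s^2}{m}\log\left(1+\frac{m\log n}{s^2}\right).
\end{equation}

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following hold for all sufficiently large $n$ and all $2\le s\le m\le n^{1-\delta}$.
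\begin{enumerate}
\item[(a)] Every RIP ensemble $\A$ satisfies $\risk(\A,\Sigma_{s,R})\ge c_\delta L\,\frac nm s\sigma^2$ for every $R\ge0$.
\item[(b)] If $m\ge C_0s\log^2n$, some RIP ensemble $\A$ satisfies $\risk(\A,\Sigma_s)\le C_\delta L\,\frac nm s\sigma^2$.
\end{enumerate}
\end{theorem}

In the range of part (b), the bound \eqref{eq:DMNW} can therefore be raised by a factor of order $(m/s)L$ and no more. There are three regimes:
\[
L\asymp\begin{cases}
\log n, & m\le s^2/\log n,\\
(s^2/m)\log(2m\log n/s^2), & s^2/\log n\le m\le s^2\log\log n,\\
1, & m\ge s^2\log\log n .
\end{cases}
\]
The first includes the usual compressive setting, with $m\asymp s\log n$ and $s\ge\log^2n$. There, part (a) closes the $\log^2n$ gap between \eqref{eq:DMNW} and \eqref{eq:nonadaptive} noted in~\cite{DMNW}. In the third regime, an RIP ensemble with just $n$ rows matches the unconstrained bound \eqref{eq:ACD}, for signals with arbitrary signs and amplitudes.

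To see why $s^2$ appears, note that the RIP limits the energy of a row on any $s$ coordinates to about $m/n$. A flat row meeting this limit covers a fraction $s/m$ of the coordinates, so it meets a random support in about $s^2/m$ places. Once this number exceeds $\log n$, none of the $n$ rows meets the support much more often than average, and knowing where to aim is of little use. Below that point, a small collection of rows can be aimed at several candidate locations at once.

\subsection{Organization}

Section~\ref{sec:lower} proves a lower bound for general finite ensembles and deduces Theorem~\ref{thm:main}(a). Section~\ref{sec:upper} gives the matching construction and a consequence for ensembles of bounded peak power. Section~\ref{sec:large} treats signals whose nonzeros are all large, where the order of \eqref{eq:DMNW} is attained. Section~\ref{sec:discussion} describes what remains open.

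\section{Lower bounds for finite ensembles}\label{sec:lower}

The gain available to an adaptive scheme is described by the function
\[
g(\xi)=\frac{\xi}{\log(1+\xi)},\qquad \xi>0 .
\]
It is increasing, it satisfies $1\le g(\xi)\le1+\xi$, and $g(c\xi)\le c\,g(\xi)$ for $c\ge1$. In this notation $L=1+\log n/g(m\log n/s^2)$.

\begin{theorem}\label{thm:lower}
Let $2\le s\le\kappa\le n/144$ and $N\ge2$. Suppose that $|\cM|\le N$ and that every $\va\in\cM$ satisfies
\begin{equation}\label{eq:energy}
\|\va\|_2\le1,\qquad \|\va_\Lambda\|_2^2\le\frac\kappa n\quad\text{whenever }|\Lambda|\le s .
\end{equation}
Put $G=\min\{\kappa/s,\ g(\kappa\log N/s^2)\}$. Then for every $m$ and every $R\ge0$,
\begin{equation}\label{eq:lower}
\risk(\cM,\Sigma_{s,R})\ge\frac1{3072}\max\left\{1,\frac{\log(n/\kappa)}{G}\right\}\frac nm\,s\sigma^2 .
\end{equation}
\end{theorem}

Condition \eqref{eq:energy} allows rows with a few large entries, and these can deliver far more than an average share of energy to the support. We therefore cannot bound the total energy that the support receives. Instead we split each row in two. The small entries are controlled for all rows simultaneously, an idea also used for Fourier samples in~\cite{HIKP}. The large entries can favor only about $\kappa$ coordinates, and we show that a scheme cannot choose these well with the information it has when it chooses them. This step uses a change of measure on an event of bounded information, as in Lai and Robbins~\cite{LR}.

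\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $\sigma=1$. All our signals have $x_n=R$. The contribution of this known entry can be subtracted from the data, so \eqref{eq:ACD}, with dimension $n-1$ and sparsity $s-1$, gives the first term of the maximum.

For the second, let $k=s-1$ and take disjoint blocks $\cB_1,\dots,\cB_k\subset\{1,\dots,n-1\}$ of size $B=\lfloor(n-1)/k\rfloor\ge n/(2s)$. Draw $I_j$ uniformly from $\cB_j$, independently over $j$. Set $x_{I_j}=\mu$ for each $j$, and set the other entries apart from $x_n$ to zero, where
\[
w=\frac{48Gm}{n},\qquad \mu^2=\frac{\log(n/\kappa)}{4w}.
\]
It suffices to bound the Bayes risk, so we may assume that the scheme is deterministic. Let $\widehat I_j$ be the position of the largest entry of $\widehat\x$ in $\cB_j$, with ties broken by a fixed rule. If $\widehat I_j\ne I_j$, the squared error on $\cB_j$ is at least $\mu^2/2$.

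\emph{Splitting the energy.} Write $\va=\va'+\va''$, where $\va'$ retains the $s$ entries of largest magnitude. By \eqref{eq:energy}, $\|\va'\|_2^2\le\kappa/n$ and $\|\va''\|_\infty^2\le b:=\kappa/(sn)$. Define
\[
V_i(t)=\sum_{l\le t}(a'_{l,i})^2,\qquad W_i(t)=\sum_{l\le t}(a''_{l,i})^2,\qquad U_j(t)=\sum_{i\in\cB_j}V_i(t).
\]
Then $V_i(t)+W_i(t)=\sum_{l\le t}a_{l,i}^2$. Since $\sum_jU_j(m)\le m\kappa/n$, the choice $\beta=8m\kappa/(nk)$ gives
\begin{equation}\label{eq:head}
\frac1k\sum_j\Prob\big(U_j(m)>\beta\big)\le\frac18 .
\end{equation}

For fixed $\va\in\cM$, the variable $X_{\va}=\sum_j(a''_{I_j})^2$ is a sum of independent terms in $[0,b]$, and $\E X_{\va}\le1/B\le2s/n$. Convexity gives $\E e^{\lambda X_{\va}/b}\le\exp((e^\lambda-1)2s/(nb))$ for $\lambda>0$. Summing over $\cM$ and applying Jensen's inequality,
\[
\E\max_{\va\in\cM}X_{\va}\le\frac{b\log N+(e^\lambda-1)2s/n}{\lambda}.
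\]
With $\xi=\kappa\log N/s^2$ and $\lambda=\log(1+\xi)$, the right side equals $3g(\xi)s/n$. We also have $X_{\va}\le\kappa/n$ by \eqref{eq:energy}, so $\E\max_{\va} X_{\va}\le3Gs/n$. Whichever rows are selected, $\sum_jW_{I_j}(m)\le m\max_{\va}X_{\va}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\frac1k\sum_j\Prob\big(W_{I_j}(m)>w\big)\le\frac{3Gsm}{nkw}\le\frac18 .
\end{equation}

\emph{Stopping.} Fix $j$ and condition on the $I_{j'}$ with $j'\neq j$. For $i\in\cB_j$, let $\Prob_i$ be the law of the data when $I_j=i$. Let $\Prob_0$ be the law when $\x$ is instead zero on $\cB_j$. Let $\nu_i$ be the first $t\le m$ with $V_i(t)+W_i(t)>2w$, or $m+1$ if there is none. Define
\[
F_i=\{\nu_i=m+1,\ \widehat I_j=i\}\ \cup\ \{\nu_i\le m,\ V_i(\nu_i)>w,\ U_j(\nu_i)\le\beta\}.
\]
Directly from the definitions,
\begin{equation}\label{eq:inclusion}
\{\widehat I_j=i,\ W_i(m)\le w,\ U_j(m)\le\beta\}\subset F_i .
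\end{equation}

On any outcome, at most one $i$ satisfies the first alternative in $F_i$. If some indices satisfy the second, consider the latest of their times $\nu_i$. At that time all of them have $V_i>w$, while $U_j\le\beta$. Hence at most $1+\beta/w\le1+\kappa/(3s)\le4\kappa/(3s)$ of the events $F_i$ occur, and
\begin{equation}\label{eq:null}
\frac1B\sum_{i\in\cB_j}\Prob_0(F_i)\le\frac{3\kappa}{n}.
\end{equation}

\emph{Changing measure.} The row $\va_t$ is determined by $y_1,\dots,y_{t-1}$. Therefore $\nu_i-1$ is a bounded stopping time, and $F_i$ is determined by $y_1,\dots,y_{\nu_i-1}$. It follows that $\Prob_i(F_i)=\E_0[Z_i\mathbf 1_{F_i}]$, where
\[
Z_i=\exp\sum_{t<\nu_i}\left(\mu a_{t,i}z_t-\tfrac12\mu^2a_{t,i}^2\right)
\]
and the $z_t$ are the noise variables under $\Prob_0$. Since $\sum_{t<\nu_i}a_{t,i}^2\le2w$,
\[
\E_0Z_i^2\le e^{2w\mu^2}\,\E_0\exp\sum_{t<\nu_i}\left(2\mu a_{t,i}z_t-2\mu^2a_{t,i}^2\right)=e^{2w\mu^2}=(n/\kappa)^{1/2}.
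\]
The Cauchy--Schwarz inequality, concavity of the square root, and \eqref{eq:null} now give
\[
\frac1B\sum_{i\in\cB_j}\Prob_i(F_i)\le(n/\kappa)^{1/4}(3\kappa/n)^{1/2}\le\frac12 .
\]
Remove the conditioning and combine this with \eqref{eq:head}, \eqref{eq:tail} and \eqref{eq:inclusion}. We obtain $k^{-1}\sum_j\Prob(\widehat I_j=I_j)\le3/4$. The Bayes risk is thus at least $k\mu^2/8\ge s\mu^2/16$, which is the second term in \eqref{eq:lower}.
\end{proof}

RIP ensembles satisfy \eqref{eq:energy} with $\kappa$ of order $m$. This was observed in~\cite{DMNW}, with constant $3$.

\begin{lem}\label{lem:row}
Every row $\va$ of an RIP ensemble satisfies $\|\va_\Lambda\|_2^2\le3m/(2n)$ whenever $|\Lambda|\le s$.
\end{lem}

\begin{proof}
A random set of $m$ rows contains $\va$ with probability $m/n>1/(2n)$, so some set containing $\va$ satisfies \eqref{eq:rip}. Taking $\vu=\va_\Lambda$ gives $\|\va_\Lambda\|_2^4\le\frac{3m}{2n}\|\va_\Lambda\|_2^2$.
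\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:lower} with $\kappa=3m/2$ and $N=n$. For large $n$ we have $\kappa\le n/144$ and $\log(n/\kappa)\ge\frac\delta2\log n$. Also $G\le\frac32g(m\log n/s^2)$. The maximum in \eqref{eq:lower} is therefore at least $\max\{1,\delta(L-1)/3\}\ge\delta L/6$.
\end{proof}

The argument uses little of Definition~\ref{def:rip}. It applies to any set of polynomially many unit vectors, each of which is a row of some $m\times n$ matrix obeying the upper inequality in \eqref{eq:rip}. The constant then depends on the degree of the polynomial.

\section{Adaptivity through parallel search}\label{sec:upper}

We now build a family of search vectors with small entries and limited overlap, and then complete it to an RIP ensemble. Call a $k\times n$ matrix $\bPhi$ \emph{$\eta$-isometric} if
\[
(1-\eta)\frac kn\|\vu\|_2^2\le\|\bPhi\vu\|_2^2\le(1+\eta)\frac kn\|\vu\|_2^2\qquad\text{for all }\vu\in\Sigma_{2s}.
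\]
A \emph{random sign matrix} has independent entries uniform on $\{\pm n^{-1/2}\}$. We use two standard facts.

\begin{enumerate}
\item[(F1)] If $\eta\in(0,1)$ and $k\ge C\eta^{-2}s\log n$, a $k\times n$ random sign matrix is $\eta$-isometric with probability at least $1-n^{-3}$ \cite[Theorem 9.2]{FR}.
\item[(F2)] If $\zeta$ is the largest magnitude among at most $n$ centered Gaussians of variance at most $v$, then $\E(\zeta^2-2v\log n)_+\le2v$. This follows from a union bound and the inequality $\Prob(|Z|>a)\le e^{-a^2/2}$ for a standard Gaussian $Z$.
\end{enumerate}

\begin{theorem}\label{thm:search}
Let $n$ exceed an absolute constant, and let $C_0s\log^2n\le m\le n$, $\rho\ge1$ and $H>0$. Put
\[
G=\min\{\log n,\ \rho,\ g(\rho H/s)\},\qquad \Delta=816\,e^{2H}\log^4n .
\]
There is a set $\cD$ of at most $s\Delta$ unit vectors such that:
\begin{enumerate}
\item[(i)] $\|\vb\|_\infty^2\le\rho/n$ for every $\vb\in\cD$;
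\item[(ii)] each coordinate lies in the support of at most $\Delta$ members of $\cD$;
\item[(iii)] for every $(\log n)^{-1/2}$-isometric matrix $\bPhi$ with $\lfloor m/2\rfloor$ rows,
\[
\risk(\cD\cup\bPhi,\Sigma_s)\le C\,\frac{\log n}{G}\,\frac nm\,s\sigma^2 .
\]
\end{enumerate}
\end{theorem}

The scheme has three stages. A pilot estimate, similar to the Dantzig selector~\cite{CT}, removes the large entries. The residual is then hashed into buckets, as in~\cite{IPW,IT,MN}, and empty buckets are discarded sequentially, as in distilled sensing~\cite{HCN}. Finally, a binary code locates an entry in each surviving bucket. The additional difficulty here is that (i) may forbid measuring a bucket alone, while (ii) leaves room for few combinations of buckets and few hash functions.

\subsection{The pilot estimate}

Let $\bPhi$ be $\eta$-isometric with $m_0=\lfloor m/2\rfloor$ rows and $\eta\le1/2$. Observe $\y=\bPhi\x+\z$, and let $\widehat\x_0$ minimize $\|\bPhi^T(\y-\bPhi\vu)\|_\infty$ over $\vu\in\Sigma_s$. Put
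\[
\vr=\x-\widehat\x_0,\qquad \zeta=\frac n{m_0}\|\bPhi^T\z\|_\infty,\qquad \sigma_0^2=\frac{2n\sigma^2}{m_0},\qquad \tau^2=8\sigma_0^2\log n .
\]
Let $\overline\vr$ be obtained by clipping each entry of $\vr$ to $[-\tau,\tau]$.

\begin{lem}\label{lem:pilot}
For every $\x\in\Sigma_s$ we have $\|\vr\|_2^2\le32s\zeta^2$, $\ \E\zeta^2\le2\sigma_0^2(1+\log n)$, and
\[
\E\|\vr-\overline\vr\|_2^2\le C(1+\eta^2\log n)\,s\sigma_0^2 .
\]
\end{lem}

\begin{proof}
Let $\bGamma=(n/m_0)\bPhi^T\bPhi$ and $T=\supp(\vr)$, so that $|T|\le2s$. Comparing $\widehat\x_0$ with $\x$ gives $\|\bGamma\vr\|_\infty\le2\zeta$. The isometry property gives $\|\vr-(\bGamma\vr)_T\|_2\le\eta\|\vr\|_2$. Together these yield $\|\vr\|_2\le4\zeta\sqrt{2s}$. Since $\overline\vr$ is the point of $[-\tau,\tau]^n$ nearest to $\vr$, they also yield
\[
\|\vr-\overline\vr\|_2\le\eta\|\vr\|_2+\sqrt{2s}\,(2\zeta-\tau)_+ .
\]
Each entry of $(n/m_0)\bPhi^T\z$ has variance at most $\sigma_0^2$. Thus (F2) gives the bound on $\E\zeta^2$, as well as $\E(2\zeta-\tau)_+^2\le\E(4\zeta^2-\tau^2)_+\le8\sigma_0^2$. The last claim follows.
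\end{proof}

\subsection{The search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
If $G<8$, take $\cD$ empty and output $\widehat\x_0$. Lemma~\ref{lem:pilot} then gives (iii). Assume from now on that $G\ge8$.

\emph{Parameters.} Choose $\ell,g_0,h\in\{1,2,4,\dots\}$ so that $\log n\le\ell<2\log n$, $G/16<g_0\le G/8$, and $h$ is minimal subject to $h\ge4sg_0/\rho$. Since $g_0\le\ell$, the number $q=h\ell/g_0$ is also an integer power of two. We claim that
\begin{equation}\label{eq:count}
h\le s,\qquad q\binom{hg_0}{h}\le\ell e^{2H}.
\end{equation}
This is clear if $h=1$. Otherwise $h<8sg_0/\rho\le sG/\rho\le s$. With $\xi=\rho H/s$ we have $eg_0\le G\le g(\xi)\le1+\xi$, so
\[
h\le h\log(eg_0)\le\frac s\rho\,g(\xi)\log(1+\xi)=H .
\]
Hence $\binom{hg_0}h\le(eg_0)^h\le e^H$ and $q\le\ell H\le\ell e^H$, proving \eqref{eq:count}.

Form $J=\lceil s/h\rceil$ \emph{groups}, each consisting of $hg_0$ \emph{cells}, each consisting of $\ell/g_0$ \emph{buckets}. The number of buckets is $K=Jh\ell$, and $s\ell\le K\le2s\ell\le n$.

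\emph{Hash functions.} There is a list $\Pi$ of $3\ell^2$ maps from coordinates to buckets with the following properties.
\begin{enumerate}
\item[(H1)] Under each map, each bucket receives between $n/(2K)$ and $2n/K$ coordinates.
\item[(H2)] For every set $T$ of at most $2s$ coordinates, the number of elements of $T$ sharing a bucket with another element of $T$, averaged over $\Pi$, is at most $16s/\ell$.
\end{enumerate}
This is the usual random construction of an expander. Choose the maps uniformly and independently. Since $n/K\ge\frac14C_0\log n$, Chernoff's bound shows that (H1) fails with probability at most $6\ell^2Ke^{-n/(8K)}<1/2$. For (H2) it suffices to treat $|T|=2s$. Expose the images of its elements in order, and count over all maps how often an element lands in a bucket already used by $T$. This count is stochastically dominated by a $\mathrm{Binomial}(6s\ell^2,2/\ell)$ variable, so it exceeds $24s\ell$ with probability at most $e^{-4s\ell}\le n^{-4s}$. The total number of elements sharing a bucket is at most twice the count. A union bound over at most $n^{2s}$ sets completes the argument.

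Put $d=16\ell$. Hoeffding's inequality and a union bound give codewords $\vc_1,\dots,\vc_n\in\{\pm1\}^d$ with $|\langle\vc_i,\vc_{i'}\rangle|\le d/2$ for $i\ne i'$. Write $c_{i,1},\dots,c_{i,d}$ for their entries, and set $c_{i,0}=1$.

\emph{The search vectors.} Choose a map $\pi\in\Pi$, a pattern index $t\in\{0,\dots,d\}$, and $h$ cells from a single group. These cells contain $q$ buckets $j_1,\dots,j_q$. For each row $(\epsilon_1,\dots,\epsilon_q)$ of a fixed $q\times q$ Hadamard matrix, include in $\cD$ the vector
\begin{equation}\label{eq:vectors}
\frac1{\sqrt S}\sum_{l=1}^q\epsilon_l\sum_{i:\,\pi(i)=j_l}c_{i,t}\,\mathbf e_i ,
\end{equation}
where $\mathbf e_i$ is the $i$th canonical basis vector and $S$ is the number of coordinates in these buckets. By (H1), $S\ge qn/(2K)\ge hn/(4sg_0)\ge n/\rho$, which proves (i). By \eqref{eq:count}, each coordinate lies in at most $3\ell^2(d+1)\ell e^{2H}\le51\ell^4e^{2H}\le\Delta$ supports. This proves (ii), and the same count gives $|\cD|\le J\Delta\le s\Delta$.

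\emph{Readings.} Compute the pilot estimate, and then draw $\pi$ uniformly from $\Pi$. Put
\[
p=\left\lfloor\frac{mg_0}{176\,s\ell^2}\right\rfloor\ge1,\qquad v=\frac{2n\sigma^2}{ps\ell}\le C\,\frac{\log n}{G}\,\frac nm\,\sigma^2 .
\]
A \emph{probe} measures $p$ times each of the $q$ vectors \eqref{eq:vectors} for one choice of cells and pattern. Subtract the contribution of $\widehat\x_0$, average the repetitions, and invert the Hadamard matrix. For each of the $q$ buckets $j$, this gives $\sum_{i:\pi(i)=j}c_{i,t}r_i$ plus Gaussian noise. The noises are independent, with variance $S\sigma^2/(pq)\le v$ by (H1). We add independent Gaussian noise to make the variance exactly $v$, and call the result a \emph{reading} of bucket $j$ with pattern $t$.

A \emph{sweep} obtains one reading, with a common pattern, of each bucket in a given set of $k$ buckets. Within each group we probe the relevant cells $h$ at a time, padding the last probe and discarding readings that were not requested. A sweep thus takes at most $k/h+J\le(k+2s)/h$ probes.

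\emph{The procedure.} Initially all buckets are active.
\begin{enumerate}
\item In round $t=1,\dots,4\ell$, sweep the active buckets with pattern $0$. Deactivate a bucket if the sum of its $t$ readings has magnitude at most $t\sqrt v$. Abort if a sweep would bring the total number of requested readings above $16s\ell$, or if more than $2s$ buckets survive all rounds.
\item Sweep the survivors with patterns $1,\dots,d$. For a surviving bucket with readings $\mathbf f\in\real^d$, choose a coordinate $i$ in that bucket maximizing $|\langle\vc_i,\mathbf f\rangle|$. Let $\widehat r_i$ be $\langle\vc_i,\mathbf f\rangle/d$, clipped to $[-\tau,\tau]$. All other entries of $\widehat\vr$ are zero.
\item Output $\widehat\x=\widehat\x_0+\widehat\vr$, with $\widehat\vr=\mathbf 0$ after an abort.
\end{enumerate}
There are at most $20\ell$ sweeps and $48s\ell$ requested readings. They use at most $88s\ell/h$ probes, or $88s\ell^2p/g_0\le m/2$ measurements. The budget is therefore always respected.

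\emph{The error.} Condition on the pilot data. Given $\pi$, the law of a reading does not depend on how the probes are arranged, so we may assign each bucket its own independent noise sequence. We analyze the procedure on these sequences without the abort rule, and add the cost of aborting separately. Classify the buckets by how many nonzeros of $\vr$ they contain.

An empty bucket survives $t$ rounds with probability at most $e^{-t/2}$. Its number of readings in step 1 therefore has mean less than $3$ and second moment less than $11$. By Chebyshev's inequality, the empty buckets together use more than $4K\le8s\ell$ readings with probability at most $11/K$. The other buckets use at most $8s\ell$. The expected number of empty survivors is at most $Ke^{-2\ell}\le1/n$. Hence an abort has probability at most $12/\ell$. As $\|\overline\vr\|_2^2\le2s\tau^2$, aborts and empty survivors contribute at most $25s\tau^2/\ell$ to $\E\|\widehat\vr-\overline\vr\|_2^2$.

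A bucket with $k\ge2$ nonzeros contributes at most $(k+3)\tau^2\le3k\tau^2$. By (H2), the expected total from such buckets is at most $48s\tau^2/\ell$.

Consider finally a bucket with a single nonzero $r_i$. If $r_i^2\ge4v$, deactivation in round $t$ requires the accumulated noise to have magnitude at least $t|r_i|/2$. The probability of deactivation is then at most $\sum_{t\ge1}e^{-tr_i^2/(8v)}\le8v/r_i^2$. Whatever the value of $r_i$, deactivation thus costs at most $8v$ in expectation.

If the bucket survives, then $\mathbf f=r_i\vc_i+\z'$ with fresh noise $\z'$. Let $\omega=\max_{i'}|\langle\vc_{i'},\z'\rangle|/d$, so that $\E\omega^2\le v$ by (F2). If $i$ is selected, the error before clipping is at most $\omega$. Otherwise $|r_i|-\omega\le|r_i|/2+\omega$. In that case $|r_i|\le4\omega$, the selected value has magnitude at most $3\omega$, and the squared error is at most $25\omega^2$. Clipping both vectors cannot increase their distance.

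Adding these contributions gives $\E\|\widehat\vr-\overline\vr\|_2^2\le Cs(v+\tau^2/\ell)$. Since $\tau^2/\ell\le8\sigma_0^2$, Lemma~\ref{lem:pilot} with $\eta=(\log n)^{-1/2}$ yields
\[
\E\|\widehat\x-\x\|_2^2\le2\E\|\widehat\vr-\overline\vr\|_2^2+2\E\|\overline\vr-\vr\|_2^2\le Cs(v+\sigma_0^2).
\]
As $G\le\log n$, this proves (iii).
\end{proof}

\subsection{Completion to an RIP ensemble}

An adaptive scheme can use a search vector many times, whereas a random set of rows contains few search vectors through any one coordinate. This lets us place $\cD$ inside an RIP ensemble.

\begin{lem}\label{lem:complete}
Fix $\delta\in(0,1)$, let $n$ be sufficiently large, and let $C_0s\log^2n\le m\le n^{1-\delta}$. Let $\cD$ consist of at most $n^{1-\delta/2}$ unit vectors $\vb$ with $\|\vb\|_\infty^2\le\delta m/(32sn)$. Suppose that each coordinate lies in at most $n^{\delta/2}$ of their supports. Then some RIP ensemble contains both $\cD$ and a $(\log n)^{-1/2}$-isometric submatrix with $\lfloor m/2\rfloor$ rows.
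\end{lem}

\begin{proof}
Append a random sign matrix with $n-|\cD|$ rows to $\cD$. Fix $m'\ge m$ and select $m'$ rows at random. The selection contains at least $k$ out of $D$ specified rows with probability at most
\[
\binom Dk\left(\frac{m'}n\right)^k\le\left(\frac{eDm'}{nk}\right)^k .
\]
For $D\le n^{\delta/2}$ and $k=\lceil8m'/(\delta m)\rceil$, this is at most $n^{-\delta k/2}\le n^{-4}$. So, except with probability $n^{-3}$, every coordinate lies in the supports of at most $8m'/(\delta m)$ selected members of $\cD$. On this event, every $\vu\in\Sigma_s$ satisfies
\[
\sum_{\text{selected }\vb\in\cD}\langle\vb,\vu\rangle^2\le\frac{\delta m}{32n}\sum_{\text{selected }\vb\in\cD}\|\vu_{\supp(\vb)}\|_2^2\le\frac{m'}{4n}\|\vu\|_2^2 .
\]
Taking instead $D=|\cD|$ and $k=\lceil m'/8\rceil$ shows that at least $7m'/8$ selected rows are sign rows, except with probability $(8en^{-\delta/2})^{m'/8}\le n^{-3}$. Given such a selection, (F1) shows that these rows are $\frac14$-isometric except with probability $n^{-3}$. When all three events hold, so does \eqref{eq:rip}, because $\frac34\cdot\frac78\ge\frac12$ and $\frac54+\frac14=\frac32$.

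Let $f(m')$ be the probability that \eqref{eq:rip} fails, conditional on the signs. We have shown that $\E\sum_{m'}f(m')\le3n^{-2}$. By Markov's inequality, $\sum_{m'}f(m')<1/(2n)$ with probability at least $1-6/n$. By (F1), the first $\lfloor m/2\rfloor$ sign rows are $(\log n)^{-1/2}$-isometric with probability at least $1-n^{-3}$. Some choice of signs has both properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:search} with $\rho=\delta m/(32s)$ and $H=\frac\delta8\log n$. For large $n$ we have $\rho\ge\log n$, $\Delta\le n^{\delta/2}$ and $s\Delta\le n^{1-\delta/2}$, so Lemma~\ref{lem:complete} applies. Moreover $g(\rho H/s)\ge\frac{\delta^2}{256}g(m\log n/s^2)$, and hence $\log n/G\le256L/\delta^2$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:search} also match for a device that can store $N$ arbitrary patterns but limits their peak-to-average power ratio to $\rho$.

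\begin{cor}\label{cor:peak}
Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Suppose that $s\ge2$, $C_0s\log^2n\le m\le n\le N$, and $1\le\rho\le n^{1-\delta}/s$. Over all sets $\cM$ of at most $N$ unit vectors with $\|\va\|_\infty^2\le\rho/n$,
\[
\inf_{\cM}\risk(\cM,\Sigma_s)\asymp\left[1+\frac{\log n}{\min\{\rho,\ g(\rho\log N/s)\}}\right]\frac nm\,s\sigma^2 ,
\]
with constants depending only on $\delta$.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\kappa=s\rho$. For the upper bound, apply Theorem~\ref{thm:search} with $H=\frac\delta4\log N$ and a sign matrix $\bPhi$ supplied by (F1). Then $|\cD|\le816N^{1-\delta/2}\log^4N\le N/2$, and $\bPhi$ has at most $N/2$ rows.
\end{proof}

In this range, with enough stored patterns, removing the logarithm requires only $\rho\gtrsim\log n$. With polynomially many, it is possible exactly when $\rho\gtrsim\log n+s\log\log n$.

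\section{Case study: signals whose nonzeros are all large}\label{sec:large}

The condition $\|\x\|_2\ge R$ in \eqref{eq:DMNW} was introduced to exclude a low signal-to-noise ratio. Our lower bound meets it with a single large entry. A stricter formulation uses the class $\Sigma_s^\mu$ of $s$-sparse vectors whose nonzeros all have magnitude at least $\mu$. For this class, the factor $s/m$ in \eqref{eq:DMNW} is indeed necessary.

\begin{theorem}\label{thm:large}
Every RIP ensemble satisfies, for every $\mu>0$,
\[
\risk(\A,\Sigma_s^\mu)\ge\frac{2ns^2\sigma^2}{3m^2}.
\]
If $n$ exceeds an absolute constant and $C_0s\log n\le m\le n$, some RIP ensemble satisfies $\risk(\A,\Sigma_s^\mu)\le Cns^2\sigma^2/m^2$ for all $\mu$ sufficiently large in terms of $n,m,s,\sigma$.
\end{theorem}

The first statement is essentially \eqref{eq:DMNW}. As evidence for the second, \cite{DMNW} exhibits a row with extra energy on one fixed support. A small MSE requires more, namely a well-conditioned design for every support. We obtain one by enlarging the diagonal of a sign matrix.

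\begin{proof}[Proof of Theorem~\ref{thm:large}]
For the lower bound, let $x_1,\dots,x_s$ be independent with density $\frac2D\sin^2(\pi(x-\mu)/D)$ on $[\mu,\mu+D]$, and let the other entries vanish. This density has Fisher information $4\pi^2/D^2$. Under any adaptive scheme, the score of the data for $x_i$ is $\sigma^{-2}\sum_ta_{t,i}z_t$, a sum of martingale differences. The van Trees inequality~\cite{GL} bounds the Bayes MSE below by the reciprocal of the mean Fisher information of the data plus that of the prior. Thus
\[
\E(\widehat x_i-x_i)^2\ge\Big(\sigma^{-2}\,\E\sum_ta_{t,i}^2+4\pi^2/D^2\Big)^{-1},\qquad i\le s .
\]
By Lemma~\ref{lem:row}, $\sum_{i\le s}\sum_ta_{t,i}^2\le3m^2/(2n)$. Sum over $i$, use convexity of the reciprocal, and let $D\to\infty$.

For the upper bound, let $\bPsi$ be an $n\times n$ random sign matrix, and put
\[
\theta=\tfrac1{10}\sqrt{m/n},\qquad \lambda^2=(1-\theta^2)\,n/(n-1)\in[0.99,1].
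\]
Define $A_{ii}=\theta$ and $A_{ij}=\lambda\Psi_{ij}$ for $i\ne j$. The rows of $\A$ have unit norm. As $m$ is large, the diagonal matrix $\A-\lambda\bPsi$ has norm at most $\theta+n^{-1/2}\le0.16\sqrt{m_0/n}$, where $m_0=\lfloor m/2\rfloor$. Consequently, if $k\ge m_0$ rows of $\bPsi$ are $0.1$-isometric, the same rows of $\A$ are $\frac12$-isometric. By (F1) and the Markov argument in Lemma~\ref{lem:complete}, with probability $1-O(1/n)$ the matrix $\A$ is an RIP ensemble whose first $m_0$ rows are $\frac12$-isometric.

We also need every $s\times s$ submatrix of $\A-\theta\mathbf I$ to have norm at most $\theta/2$. For fixed unit vectors $\vu,\vu'$, Hoeffding's inequality gives
\[
\Prob\big(|\langle\vu,(\A-\theta\mathbf I)\vu'\rangle|>\theta/4\big)\le2e^{-m/3200}.
\]
The norm of a submatrix is at most twice the maximum of this form over two $\frac14$-nets, each of size at most $9^s$. The property therefore fails with probability at most $2(9n)^{2s}e^{-m/3200}<1/2$. Fix a matrix $\A$ with all these properties.

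Compute the pilot estimate from the first $m_0$ rows, and choose $T\supset\supp(\widehat\x_0)$ with $|T|=s$. Measure each row indexed by $T$ a further $\lfloor m/(2s)\rfloor$ times. Let $\overline\y$ and $\overline\z$ be the averaged observations and noises. Output $\widehat\x_T=\A_{TT}^{-1}\overline\y$, with zeros elsewhere. Since $\|\A_{TT}^{-1}\|\le2/\theta$ and $\|\A_{TT^c}\x_{T^c}\|_2\le\frac\theta2\|\x_{T^c}\|_2$,
\[
\|\widehat\x-\x\|_2\le2\|\x_{T^c}\|_2+\frac2\theta\|\overline\z\|_2 .
\]
The second term has mean square at most $1600\,ns^2\sigma^2/m^2$. The vector $\x_{T^c}=\vr_{T^c}$ is either zero or has norm at least $\mu$. By Lemma~\ref{lem:pilot},
\[
\E\|\x_{T^c}\|_2^2\le\E\left[32s\zeta^2\,\mathbf 1\{32s\zeta^2\ge\mu^2\}\right].
\]
The right side does not depend on $\x$, and it tends to zero as $\mu\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For $s\ge2$ and $C_0s\log^2n\le m\le n^{1-\delta}$, the best adaptive performance compatible with an RIP ensemble is now known up to constants. Over all sparse signals, the gain over the nonadaptive rate is bounded until $m$ reaches about $s^2/\log n$, and it grows to the full factor $\log n$ at about $s^2\log\log n$. When every nonzero is sufficiently large, the error can be as small as $ns^2\sigma^2/m^2$ on either side of this transition.

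Several questions remain. Theorem~\ref{thm:lower} still applies when $m=n^{1-o(1)}$ and $m\le n/216$, with $\log(n/m)$ in place of $\log n$, but we have not proved a matching upper bound there. Our pilot estimate uses exhaustive search, and we make no claim about computational cost. Finally, our ensembles are designed for the purpose and need not be orthogonal. It would be interesting to know whether an orthogonal RIP ensemble with a fast transform can attain the rate in Theorem~\ref{thm:main}.

\end{document}
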